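# Removing All Silent Transitions from Block-Structured Workflow Nets at Polynomial Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Process discovery techniques return block-structured workflow nets in which silent transitions express skipping, repetition and synchronisation. Reduction rules remove some of these transitions. Conversion to an automaton removes all of them, but at exponential cost. We show that polynomial cost suffices. Every process tree with $n$ nodes and height $h$ has a sound and safe workflow net without silent transitions that has the same non-empty traces, $O(n)$ places and $O(n(h+\log n)^4)$ transitions. The tree may use all six operators, $\tau$-leaves and duplicate activities. A 2-bounded variant preserves concurrency as well. The result cannot be obtained with free-choice nets: for a tree with $10m+1$ nodes, every equivalent sound free-choice workflow net with $s$ silent transitions has at least $2^{m-s}$ transitions.

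## 1 Introduction

Organisations use process models to describe their work and to compare it with recorded event data. Many steps in such models correspond to no event. These *silent steps* skip optional work, restart loops, and split and join concurrent branches.

Leemans [11] identifies silent steps as a source of needless complexity in block-structured workflow nets, and studies language-preserving reduction rules on the process trees that describe these nets. He also observes that inclusive choice and interleaving are expensive to translate to Petri nets. The rules remove redundant silent steps, but many others remain. We ask how large a net must become if *none* may remain.

An exponential answer looks plausible. An activity that follows $m$ concurrent optional activities can occur in $2^m$ situations, and it seems to need a transition for each. In this paper, we show that this can be avoided. We give a translation from process trees to workflow nets with four properties: (1) the net is *silent-free*; (2) it is *correct*, that is, it has the non-empty traces of the tree; (3) it is *sound* and safe, so no choice leads to a deadlock; and (4) it is *small*, that is, of polynomial size.

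This paper contributes:

- The translation (Section 4) and proofs of its four properties (Theorem 1);
- A polynomial 2-bounded variant that also preserves which activities can occur simultaneously (Theorem 2);
- An exponential trade-off between silent transitions and size in sound free-choice nets (Theorem 3);
- Two further limits: the nets cannot be made deterministic, and the translation does not extend to all sound safe workflow nets unless PSPACE ⊆ NP/poly (Propositions 1 and 2).

Section 2 discusses related work and Section 3 fixes notation. Section 4 defines the translation, Section 5 motivates and analyses it, and Section 6 compares it with what other translations can achieve. Section 7 concludes.

## 2 Related Work

The classical Petri net reduction rules [12] have language-preserving versions [13]. Like the tree rules of [11], these remove silent steps only in particular patterns. Wimmel [15] showed that internal transitions can be eliminated from safe nets while preserving their partial-order behaviour. By Proposition 2, no polynomial bound should be expected in that generality.

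Without concurrency and interleaving, our question is that of translating regular expressions to automata without $\epsilon$-transitions. Glushkov's construction [7] needs $O(n^2)$ transitions, and that of Hromkovič, Seibert and Wilke [8] needs $O(n\log^2 n)$. With shuffle, automata need exponentially many states [5]. The graphs in Definition 3 are Glushkov's first, follow and last relations for a single node.

The closest work is by Khomenko, Koutny and Yakovlev. The Petri box construction [2] avoids silent splits and joins by taking products of places, which causes an exponential blow-up. They reduce this blow-up to a polynomial for sequence, choice and concurrency [9], and extend the approach to iteration [10]. On these expressions their nets are more economical than ours. However, their method reduces the places and keeps the transitions, so a $\tau$-leaf would stay silent, and it does not cover inclusive choice or interleaving. Our Appendix A borrows the products of places from [2].

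To our knowledge, no polynomial silent-free translation was known for models that combine concurrency with skipping. Our free-choice lower bound builds on the blocking theorem of Gaujal, Haar and Mairesse [4, 14].

## 3 Preliminaries

**Petri nets.** Each transition is labelled with an activity or with $\tau$, in which case it is *silent*. Labels may be shared. A net is *$k$-bounded* if no reachable marking has more than $k$ tokens on a place, and *safe* if it is 1-bounded.

A *workflow net* has a source place $i$ without incoming arcs and a sink place $o\neq i$ without outgoing arcs, and every node lies on a path from $i$ to $o$. A *run* is a firing sequence from $[i]$ to $[o]$. Its *trace* is its sequence of activities, and the *language* of the net is the set of its traces. The net is *sound* if every firing sequence from $[i]$ extends to a run and every transition occurs in a run. In that case, $[i]$ and $[o]$ are the only reachable markings that mark $i$ or $o$.

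To *trim* a net is to delete the transitions that never fire and the places that are never marked. Suppose that $i$ has no incoming arcs, $o$ has no outgoing arcs, every transition has an input place and an output place, and every firing sequence extends to a run. Then trimming gives a sound workflow net, as one sees by following tokens backwards and forwards through a run.

**Process trees.** A leaf $a$ has the language $\{\langle a\rangle\}$, and the leaf $\tau$ has $\{\epsilon\}$. Inner nodes combine the languages of their children [11]:

- $\times$ is union, $\to$ is concatenation and $\land$ is shuffle;
- $\lor$ is the shuffle of any non-empty subset of the children;
- $\leftrightarrow$ is the concatenation of all children in any order;
- $\circlearrowleft(M_1,\dots,M_k)$ has the language $\mathcal L(M_1)\big(\mathcal L(\times(M_2,\dots,M_k))\,\mathcal L(M_1)\big)^*$.

A tree $M$ is *optional* if $\epsilon\in\mathcal L(M)$. We write $\mathcal L^\circ(M)=\mathcal L(M)\setminus\{\epsilon\}$. A silent-free workflow net cannot have the empty trace, so $\mathcal L^\circ(M)$ is the most that can be preserved. Renaming commutes with all operators. Hence, in the constructions we assume that all activity leaves are distinct, and we restore their labels at the end.

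**Binary form.** We remove nodes with one child, collect the non-first children of each loop under a $\times$-node, and bracket the associative operators $\times,\to,\land,\lor$ into binary nodes. We replace $\leftrightarrow(M_1,\dots,M_k)$ by a binary tree of $\land$-nodes, and remember that this is a *group* whose *members* $M_1,\dots,M_k$ must not overlap.

For positive weights $w_1,\dots,w_k$ with sum $W$, there is an ordered binary tree whose $j$th leaf has depth at most $\log_2(W/w_j)+2$ [6]. We bracket in this way, weighting each child by its number of leaves. The logarithms telescope along each path. Thus a tree with $n$ nodes and height $h$ has a binary form with at most $2n$ nodes and height
$$H\le 3h+\log_2 n.$$

## 4 Translation Rules for Process Trees

We translate the binary form bottom-up. Only subtrees that contain an activity are translated. All other subtrees have the language $\{\epsilon\}$.

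**Definition 1 (Block).** There are four *roles*, ordered as start, left, right, end. A *block* for $M$ is a sound, safe and silent-free workflow net with language $\mathcal L^\circ(M)$, in which each transition has a set of roles such that:

- a transition has the role start if and only if it consumes from the source;
- a transition has the role end if and only if it produces on the sink;
- the roles left and right each occur exactly once in every run.

The block for a leaf $a$ has a single transition, which is labelled $a$ and has all four roles.

**Definition 2 (Composition).** A *controller* for a node is a net with places $i$ and $o$, whose transitions we call *moves*. Each move answers a *signal* $r_X$, where $r$ is a role and $X$ is a child. Some moves are *starred*.

The composed net has the places of the controller, and the places of the children's blocks other than their sources and sinks. Let $t$ be a transition of a child $X$ with roles $r_1<\dots<r_k$, where $k\geq0$. For each choice of moves $g_1,\dots,g_k$ such that $g_j$ answers $(r_j)_X$, the composed net has a *copy* of $t$, as follows.

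- It has the label of $t$, and the arcs of $t$ on the remaining places of $X$.
- It executes $g_1\cdots g_k$ atomically. That is, it consumes the least marking that enables this sequence, and produces the resulting marking.
- It has the role $r_j$ if and only if $g_j$ is starred.

Finally, the net is trimmed.

**Definition 3 (Sequential Operators).** For $M=\oplus(A,B)$ with $\oplus\in\{\times,\to,\circlearrowleft\}$, let $G(M)$ be the directed graph with the following edges.

| $\oplus$ | Always | If $A$ is optional | If $B$ is optional |
|---|---|---|---|
| $\times$ | (in,$A$), (in,$B$), ($A$,out), ($B$,out) | | |
| $\to$ | (in,$A$), ($A$,$B$), ($B$,out) | (in,$B$) | ($A$,out) |
| $\circlearrowleft$ | (in,$A$), ($A$,$B$), ($B$,$A$), ($A$,out) | (in,$B$), ($B$,$B$), ($B$,out) | ($A$,$A$) |

Children without activities are deleted from $G(M)$. For each remaining child $X$, the controller has the following moves.

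| Move | Consumes | Produces | Present |
|---|---|---|---|
| $\mathrm{start}^*_X$ | $i$ | first | if (in,$X$) is an edge |
| $\mathrm{start}_X$ | $\mathrm{ready}_X$ | later | always |
| $\mathrm{left}^*_X$ | first | | always |
| $\mathrm{left}_X$ | later | | always |
| $\mathrm{right}^*_X$ | | stop | if ($X$,out) is an edge |
| $\mathrm{right}_X$ | | go | if $X$ has an edge to a child |
| $\mathrm{end}^*_X$ | stop | $o$ | always |
| $\mathrm{end}_X$ | go | $\mathrm{ready}_Y$ | once per edge from $X$ to a child $Y$ |

**Definition 4 (Concurrent Operators).** Let $M=\oplus(A,B)$ with $\oplus\in\{\land,\lor\}$. If only one child contains an activity, we reuse its block. Otherwise, call a child *skippable* if it is optional or if $\oplus=\lor$.

For $A$, the *inner* role is right and the *outer* role is left. For $B$, it is the other way around. For each child $X$ with sibling $Y$, the controller has the following moves.

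| Move | Consumes | Produces | Present |
|---|---|---|---|
| $\mathrm{start}^*_X$ | $i$ | $\mathrm{todo}_Y$, two | always |
| $\mathrm{start}_X$ | $\mathrm{todo}_X$ | | always |
| $\mathrm{outer}^*_X$ | | | always |
| $\mathrm{inner}^*_X$ | $\mathrm{todo}_Y$, two | one | if $Y$ is skippable |
| $\mathrm{inner}_X$ | | | always |
| $\mathrm{end}^*_X$ | one | $o$ | always |
| $\mathrm{end}_X$ | two | one | always |

A *descendant* of a transition is obtained from it by taking copies zero or more times.

**Definition 5 (Interleaving).** After translating the topmost $\land$-node of a group, we add an unmarked place $\mu$. Each descendant of a start transition of a member consumes from $\mu$, unless it still has the role start. Each descendant of an end transition of a member produces on $\mu$, unless it still has the role end. Then the net is trimmed.

## 5 Motivation & Analysis

### 5.1 Motivation

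Without silent transitions, visible transitions must decide what is skipped. A transition needs a copy for every combination of decisions that it can take, so no transition should take many independent decisions.

The roles distribute this work. At a concurrent node, a child is skipped by the one event of its sibling whose role faces that child. If this event skips the child, then it keeps the role and may skip more at the next level. If it does not, then it gives the role up, and an event of the other child supplies that role instead.

In both controllers, *there is at most one way to keep a role*. All decisions taken in a role are therefore described by where and how the role was lost.

For instance, the block for $\lor(a,b)$ has three copies of $a$, and three symmetric copies of $b$:

| Meaning | Consumes | Produces | Roles |
|---|---|---|---|
| $a$ alone | $i$ | $o$ | all four |
| $a$ before $b$ | $i$ | $\mathrm{todo}_b$, one | start, left |
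| $a$ after $b$ | $\mathrm{todo}_a$, one | $o$ | left, end |

### 5.2 Analysis

**Correctness and Soundness.** We show that each rule turns blocks into a block. Every copy has an input place and an output place, no move produces on $i$, and no move consumes from $o$. The conditions on start and end in Definition 1 hold by construction. It remains to check safeness, the language, the roles left and right, and that every firing sequence extends to a run. Safeness also ensures that the arcs that survive trimming have weight one.

We regard a transition of a child as emitting its signals one at a time. A child is *running* between its signals start and end. While it is not running, its places are empty, so only its start transitions can fire.

The invariants below show, by induction on the number of signals, that a running child cannot be started again. Hence each child works in *rounds*. A round follows a run of the child's block, and emits start, then left and right in some order, and then end.

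We call a controller *receptive* if it can always answer every signal that a running child may emit next. In that case, every transition enabled in the block of a running child has an enabled copy. A round can then follow any run, and can always be completed.

**Lemma 1.** *Definition 3 yields a block for $M$.*

*Proof.* Consider a sequence of children that the operator allows, and omit the children that contribute $\epsilon$. By inspection, the non-empty sequences obtained in this way are exactly the $X_1\cdots X_r$ for which $\mathrm{in},X_1,\dots,X_r,\mathrm{out}$ is a walk in $G(M)$. Thus $\mathcal L^\circ(M)$ is the union of $\mathcal L^\circ(X_1)\cdots\mathcal L^\circ(X_r)$ over these walks. Furthermore, out is reachable from every vertex, because deleted children are optional.

The moves preserve the following invariant.

- If no child is running, the controller's marking is $[i]$, some $[\mathrm{ready}_Y]$, or $[o]$.
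- Otherwise, exactly one child $X$ is running. The controller has one token on first or later if $X$ has not yet emitted left. It has one token on stop or go if $X$ has emitted right. It has no other tokens, and go is marked only if $X$ has an edge to a child.

Hence the net is safe, and no child can start while one is running. The controller is receptive: these tokens answer left and end, and right can be answered because $X$ has an outgoing edge.

The successive rounds follow a walk in $G(M)$ that begins at in. Every such walk can be followed, with any runs of the children, and $[o]$ is reached exactly when the walk reaches out. Thus the language is $\mathcal L^\circ(M)$, and every firing sequence extends to a run. Finally, left is starred in exactly the first round, and right in exactly the last. ∎

**Lemma 2.** *Definition 4 yields a block for $M$. Its controller is receptive and starts each child at most once.*

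*Proof.* If only one child contains an activity, then $M$ has the same non-empty traces as that child. Otherwise, $\mathcal L^\circ(M)$ consists of the shuffle of $\mathcal L^\circ(A)$ and $\mathcal L^\circ(B)$, together with $\mathcal L^\circ(X)$ for each child $X$ whose sibling is skippable.

Let $X$ be the child that starts first and let $Y$ be its sibling. The place $\mathrm{todo}_X$ is never marked, so $X$ cannot restart and $\mathrm{inner}^*_Y$ cannot occur. As long as $\mathrm{inner}^*_X$ has not occurred, the controller has exactly the following tokens:

- one on $\mathrm{todo}_Y$, if $Y$ has not started;
- one on two, one or $o$, according to whether zero, one or two children have ended.

In these markings, every signal of a running child can be answered without using $\mathrm{inner}^*_X$, and $Y$ can start once, at any time. Hence such firing sequences extend to runs, and the runs without $\mathrm{inner}^*_X$ give exactly the shuffle. In these runs, the two outer signals supply one left and one right.

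The move $\mathrm{inner}^*_X$ can answer the inner signal of $X$ exactly if $Y$ is skippable and has not started. It leaves the marking $[\mathrm{one}]$. Then $Y$ can never start, and $X$ can complete its round in any way, ending with $\mathrm{end}^*_X$. These runs give $\mathcal L^\circ(X)$, and $X$ supplies both left and right. All markings described are safe. ∎

**Lemma 3.** *Definition 5 yields a block for $\leftrightarrow(M_1,\dots,M_k)$.*

*Proof.* Let $N$ be the block before $\mu$ is added. By induction on firing sequences of the new net, at most one member is running. Moreover, except in $[i]$ and $[o]$, the place $\mu$ has one token if no member is running, and none otherwise. The new net is therefore safe, and its runs are the runs of $N$ in which members do not overlap. As all activities are distinct, their traces form $\mathcal L^\circ(\leftrightarrow(M_1,\dots,M_k))$. The conditions on roles carry over from $N$.

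It remains to extend a firing sequence to a run. If a member is running, then so are the nodes of the group above it. Applying receptiveness at each of these nodes, every transition enabled in the member has a descendant that is enabled in $N$. This descendant needs no token from $\mu$, so the member can be completed.

If no member is running and the marking is not $[o]$, then $N$ enables some transition, because it is sound. The places of all members are empty, so this transition starts a member, and $\mu$ does not block it. Each member starts at most once, so repeating these two arguments leads to $[o]$. ∎

**Size.** We count the descendants of each leaf by the places in the tree at which they lose their roles.

**Lemma 4.** *The transition of a leaf has at most $(H+1)^3(2H+1)$ descendants in the block of any of its ancestors.*

*Proof.* A descendant is determined by the moves chosen for its roles at the at most $H$ ancestors of the leaf. Fix a role. Each signal is answered by at most one starred move. After the first unstarred move, the role is absent and causes no further choices.

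The choices for this role are thus determined by the first unstarred move, if there is one. Each ancestor offers at most one unstarred move for each of start, left and right, and at most two for end. ∎

Each node adds a constant number of places, and a constant number of arcs to each transition. Lemmas 1–4 therefore give our main result.

**Theorem 1.** *Let $M$ be a process tree with $n\geq 2$ nodes, height $h$ and at least one activity. There is a sound and safe workflow net without silent transitions whose language is $\mathcal L(M)\setminus\{\epsilon\}$. It has $O(n)$ places, $O(n(h+\log n)^4)$ transitions and $O(n(h+\log n)^5)$ arcs.*

Thus $O(n^5)$ transitions always suffice, and $O(n\log^4 n)$ suffice for trees of logarithmic height. If the empty trace is needed, a single silent transition from source to sink restores it. Lemma 4 does not depend on trimming, so an untrimmed net with the same firing sequences can be written down in polynomial time.

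**Concurrency.** The translation keeps concurrent branches separate, but it gives each round a single first and a single last event. This loses some concurrency, and the loss can be avoided.

A *step* is a non-empty multiset of transitions whose combined demand for tokens is met. A *step trace* records the multisets of labels along a run that is fired in steps. The step traces of a tree are defined like its language, except that a shuffle may also unite steps of different operands. A run of a sound workflow net begins and ends with a single transition, so we enclose the tree between two activities.

**Theorem 2.** *Let $M$ be as in Theorem 1, and let $y$ and $z$ be activities. There is a sound 2-bounded workflow net without silent transitions that has exactly the step traces of $\to(y,M,z)$. It has $O(n^3(h+\log n))$ places and $O(n(h+\log n)^4)$ transitions.*

The proof lets several concurrent events share the roles start and end. It is given in Appendix A.

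## 6 Evaluation

Our evaluation is analytical rather than experimental. The nets of Theorem 1 are in general neither free-choice nor deterministic, and their input must be a process tree. We examine whether a different translation could remove these restrictions.

**Free Choice.** A net is *free-choice* if the sets of input places of any two transitions are equal or disjoint. A *cluster* is a maximal set of transitions with the same input places. Consider the trees
$$M_0=x,\qquad M_k={\to}\Big({\land}\big({\to}({\land}(M_{k-1},a_k),\ {\times}(\tau,c_k)),\ b_k\big),\ d_k\Big).$$
The tree $M_m$ has $10m+1$ nodes and has neither loops nor duplicate activities. Its usual translation is a sound free-choice workflow net of linear size.

In a trace of $M_m$, each $c_k$ occurs at most once. Every other activity occurs exactly once, and we call it *mandatory*. The order constraints are as follows: the activities $x,c_1,d_1,\dots,c_m,d_m$ occur in this order where present, $a_k$ precedes $c_k$ and $d_k$, and $b_k$ precedes $d_k$. We give $x$ the index $0$.

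**Theorem 3.** *Every sound free-choice workflow net with language $\mathcal L(M_m)$ and $s$ silent transitions has at least $2^{m-s}$ transitions labelled $x$.*

Our strategy is to cut runs at the activity $x$, and to show that exponentially many of them need different clusters there. Let $N$ be such a net. We use two known facts.

1. $N$ is safe [1].
2. For each cluster $K$, exactly one reachable marking $\beta(K)$ enables the transitions of $K$ and no others.

The second fact is the blocking theorem for live and bounded free-choice nets [4, 14]. It applies because adding a transition from sink to source makes a sound workflow net live and bounded [1], and preserves free choice.

An *event* is an occurrence of a transition in a run. Let $\prec$ be the transitive closure of the relation "produces a token that is consumed by". For an event $e$, let $U(e)$ be the subsequence of events $f\succeq e$, and let $D(e)$ be the subsequence of all other events. Then $D(e)U(e)$ is also a run.

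**Lemma 5.** *If the transition of $e$ lies in cluster $K$, then $D(e)$ leads to $\beta(K)$. Hence, if events $e$ and $e'$ of any two runs have the same cluster, then $D(e)U(e')$ is a run.*

*Proof.* After $D(e)$, the cluster $K$ is enabled. Suppose that another cluster $K'$ is enabled as well. Its tokens must be consumed in $U(e)$, and only transitions of $K'$ can consume them. By safeness, the first event of $K'$ in $U(e)$ consumes only tokens that were present after $D(e)$. However, every event of $U(e)$ other than $e$ consumes a token that was produced in $U(e)$, which is a contradiction. ∎

*Proof of Theorem 3.* Define the *level* of an event $e$ as the least index of a mandatory activity in $U(e)$, or $\infty$ if there is none. If $e$ and $e'$ have the same cluster, then $D(e)U(e)$ and $D(e)U(e')$ both contain each mandatory activity once. So the level depends only on the cluster. Call $k\in\{1,\dots,m\}$ *clean* if no cluster of level $k$ contains a silent transition. At least $m-s$ indices are clean.

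Every order constraint of $\mathcal L(M_m)$ is reflected by $\prec$. Indeed, if $e$ must precede $f$ but $e\not\prec f$, then the run $D(e)U(e)$ violates the constraint.

For each set $S$ of clean indices, fix a run $\rho_S$ with the trace
$$\Big(\prod_{k\in\{1,\dots,m\}\setminus S}a_kb_k\Big)\;x\;u_1\cdots u_m,\qquad u_k=\begin{cases}a_kc_kb_kd_k&\text{if }k\in S,\\ d_k&\text{otherwise.}\end{cases}$$
From $x$ onwards, the indices in this trace do not decrease. Since also $c_k\prec d_k$, each visible event from $x$ onwards has its own index as its level.

Towards a contradiction, suppose that $S\neq S'$ and that the events $x$ of $\rho_S$ and $\rho_{S'}$ have the same cluster $K$. By symmetry, we may take $k\in S\setminus S'$. In $\rho_{S'}$, the activities $a_k$ and $b_k$ occur before $x$, so they are not in $U(x)$. As they are mandatory, Lemma 5 implies that they are not in $U(x)$ in $\rho_S$ either.

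In $\rho_S$, there is a chain of events from $a_k$ to $c_k$, each of which passes a token to the next. We have $c_k\in U(x)$, so let $e$ be the first event of the chain that lies in $U(x)$. Then $e$ consumes a token of $\beta(K)$. It occurs after $a_k$ and satisfies $e\prec d_k$, so its level is $k$. Since $k$ is clean, $e$ is visible. The activities $a_k$ and $c_k$ are adjacent in the trace, so $e$ is $c_k$.

Thus $c_k$ consumes from a place $p$ that is marked in $\beta(K)$. The same argument, applied to a chain from $b_k$ to $d_k$, shows that $d_k$ consumes from a place $q$ that is marked in $\beta(K)$.

In $\rho_{S'}$, the sequence $D(x)$ also leads to $\beta(K)$. So there are events $f$ and $g$ in its $U(x)$ that consume from $p$ and from $q$, respectively. By free choice, they have the clusters of the events $c_k$ and $d_k$ of $\rho_S$. Hence both have level $k$, and both are visible. As $k\notin S'$, the only visible event of level $k$ from $x$ onwards in $\rho_{S'}$ is $d_k$. Therefore $f=g$.

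It follows that the events $c_k$ and $d_k$ of $\rho_S$ have the same cluster. By Lemma 5, $D(d_k)U(c_k)$ is a run. This run contains $c_k$ twice, which is a contradiction. Hence the events $x$ of the at least $2^{m-s}$ runs $\rho_S$ lie in different clusters. ∎

Consequently, any reduction technique that preserves language, soundness and free choice, and that returns nets of polynomial size, must leave $m-O(\log m)$ silent transitions in the net of $M_m$.

Conversely, the reachability graph of the net of Theorem 1 is a sound, silent-free, free-choice workflow net of size $2^{O(n)}$. The worst-case cost of removing all silent transitions within free-choice nets is therefore $2^{\Theta(n)}$.

**Determinism.** A silent-free net is *deterministic* if no reachable marking enables two transitions with the same label. For such nets, the intuition from Section 1 is right.

**Proposition 1.** *Every deterministic silent-free workflow net for $\to(\lor(a_1,\dots,a_m),z)$ has at least $2^m-1$ transitions.*

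*Proof.* For each non-empty set $S$ of indices, consider the unique marking reached by executing the $a_j$ with $j\in S$ in increasing order. It allows the completion $a_jz$ if and only if $j\notin S$, so these markings are distinct. Each of them leads to $[o]$ by a single transition, and hence equals the set of input places of that transition. ∎

**Arbitrary Workflow Nets.** Some restriction on the input is needed as well, because silent transitions can hide long computations.

**Proposition 2.** *If every sound safe workflow net without the empty trace has a language-equivalent silent-free workflow net of polynomial size, then PSPACE ⊆ NP/poly.*

*Proof.* Take a deterministic polynomial-space machine that always halts. For each input length $m$, the standard simulation [3] gives a safe net of polynomial size, with places for the tape contents, the state and the head position.

Let this net first choose the $m$ input bits by visible transitions labelled $0$ or $1$. It then silently simulates the machine and removes the tape tokens, and it ends with a visible *yes* or *no*. After trimming, this is a sound safe workflow net. Given an equivalent silent-free net of polynomial size as advice, acceptance of an input $w$ is verified by guessing the $m+1$ transitions of a run with trace $w\cdot\textit{yes}$. ∎

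## 7 Conclusion

Silent transitions are convenient in block-structured workflow nets, but they save only a polynomial factor in size. We gave a translation that removes all of them while preserving the non-empty traces, soundness and safeness, and a 2-bounded variant that preserves concurrency too. The cost becomes exponential if the result must be free-choice or deterministic.

Three questions remain open. First, we have no superlinear lower bound to set against the $O(n^5)$ transitions of Theorem 1. Second, we do not know whether the nets of Theorem 2 can be made safe at polynomial cost. Third, Theorem 1 might extend to all sound free-choice workflow nets as input, although by Theorem 3 the output cannot stay in that class.

## Appendix A. Preserving Concurrency: Proof of Theorem 2

**Modules.** Let $M$ be a subtree of the binary form with $w\geq1$ activity leaves. A *module* for $M$ is a silent-free net in which every transition has an output place. It has *inputs* $i_1,\dots,i_w$ without incoming arcs, *outputs* $o_1,\dots,o_w$ without outgoing arcs, and a *rest marking* $R$ with at most one token on each other place.

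Runs lead from $R$ plus all inputs to $R$ plus all outputs. We call the indices $1,\dots,w$ *wires*. For a transition $t$, let $I(t)$ be the set of wires whose inputs it consumes, and $O(t)$ the set of wires whose outputs it produces. We require:

1. The net is 2-bounded, every firing sequence extends to a run, and the step traces of the runs are the non-empty step traces of $M$.
2. $R$ alone enables no transition.
3. No reachable marking marks both $i_j$ and $o_j$.
4. A reachable marking that marks all outputs is final.

For a leaf, we take one transition from $i_1$ to $o_1$.

**Locks.** Consider disjoint sets of transitions, called *parties*, each with its own wires. Each transition *opens* some wires of its party and *closes* some. We assume that each party works in successive rounds. In a round, each wire is opened once, and it is closed once, either by the same event or in a later step. A party is *busy* if it has begun a round and has not completed it.

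A *lock* has a place $(P,j,k,Q,l)$ for all distinct parties $P$ and $Q$, all wires $j,k$ of $P$, and all wires $l$ of $Q$. This place has one token at rest. A transition of $P$ consumes from it if it opens $j$, and produces on it if it closes $k$. A transition of $Q$ that opens $l$ has a self-loop on it.

**Lemma 6.** *A lock is 2-bounded, and it is at rest when no party is busy. It forbids exactly the steps in which two parties open wires, or in which one party opens a wire while another is busy.*

*Proof.* The place $(P,j,k,Q,l)$ holds $1-[j\text{ opened}]+[k\text{ closed}]$ tokens. Here the brackets are 0/1 indicators for the incomplete round of $P$, and both are $0$ if there is no such round. This gives the first sentence.

A step needs one token from this place if $P$ opens $j$, and one if $Q$ opens $l$. The first demand alone is always met. The second alone fails for some $j,k$ exactly if $P$ is busy. If both demands arise, choose a wire $k$ that is not yet closed. Then one token is present and two are needed. ∎

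**Sequential Operators.** First, we stretch the module of each child to $w$ wires. To do so, we fix a monotone surjection from $\{1,\dots,w\}$ onto the wires of the child, and replace each $I(t)$ and $O(t)$ by its preimage. This only duplicates inputs and outputs.

We then replace the children's inputs and outputs as follows. For each edge $\gamma$ of $G(M)$ between children, add places $(\gamma,j,k)$ for all wires $j,k$. These are empty at rest. A copy of a transition $t$ of child $X$ chooses an edge into $X$ if $I(t)\neq\emptyset$, and an edge out of $X$ if $O(t)\neq\emptyset$.

- If it enters by (in,$X$), it consumes the inputs of $M$ with wires in $I(t)$. If it enters by another edge $\gamma$, it consumes $(\gamma,j,k)$ for all $j$ and all $k\in I(t)$.
- If it leaves by ($X$,out), it produces the outputs of $M$ with wires in $O(t)$. If it leaves by another edge $\gamma$, it produces $(\gamma,j,k)$ for all $j\in O(t)$ and all $k$.

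Add a lock with one party for each edge (in,$X$). The party consists of the copies that enter by this edge, and each of them both opens and closes $I(t)$. For each child, add a further lock with one party for each edge out of that child. The party consists of the copies that leave by this edge, and each of them both opens and closes $O(t)$.

We verify the behaviour round by round. By condition 2 and Lemma 6, a single child takes all inputs of $M$. In any round, each wire lies in $O(t)$ for exactly one event. The first event with $O(t)\neq\emptyset$ may choose any outgoing edge, and by Lemma 6 the others must choose the same edge. The locks impose nothing further.

While a round is incomplete, condition 4 gives a wire $j$ whose output has not been delivered. The places $(\gamma,j,k)$ for this $j$ have received no token in this round, so no edge other than the current entry edge can be entered. If the current entry edge is an edge $\gamma$ between children, then the minimum over $j$ of the marking of $(\gamma,j,k)$ is $1$ until wire $k$ is taken, and $0$ afterwards. These places thus act exactly as input $k$ of the child, also for steps, and none of them holds more than two tokens.

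When the round is complete, the children and the locks are at rest. Apart from that, exactly the places of the chosen edge, or the outputs of $M$, are marked, each with one token. Hence the runs are the concatenations of runs of the children along walks of $G(M)$ from in to out, and different rounds share no step. This gives conditions 1, 2 and 4. Condition 3 follows from that of the child during the first round, after which all inputs are empty.

**Concurrent Operators.** If only one child contains an activity, we reuse its module. Otherwise, we put the modules of $A$ and $B$ side by side, numbering the wires of $A$ first. The *seam* of $A$ is its last wire, and the seam of $B$ is its first wire.

Suppose that the sibling $Y$ of a child $X$ is skippable. Then we replace each transition $t$ of $X$ whose $I(t)\cup O(t)$ contains the seam by a *plain* copy and an *absorbing* copy. The absorbing copy adds all wires of $Y$ to each of $I(t)$ and $O(t)$ that contains the seam.

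We also give $X$ two places that are empty at rest, one for each kind of copy. A copy with the seam only in $I(t)$ produces on the place of its kind. A copy with the seam only in $O(t)$ consumes from the place of its kind. By condition 3, whenever such a consuming transition is enabled in $X$, one of the two places is marked. So these places only force $X$ to use the same kind at both ends of its seam.

By condition 2, an absorbing copy can take the inputs of $Y$ exactly if $Y$ has not begun, and it cannot do so in a step in which $Y$ begins. Afterwards, $Y$ stays at rest, and $X$ delivers the outputs of $Y$ together with its seam. Such runs have the step traces of $X$.

Without absorption, the two modules run independently, which gives their step shuffle. Conditions 1–4 follow in both cases. Moreover, once a child has begun, every transition that is enabled in it has an enabled copy.

**Interleaving.** At the top of a group, we add a lock with one party per member. Each descendant of a transition $t$ of a member's module opens $I(t)$ and closes $O(t)$, both taken in that module. By conditions 2–4, a member is busy from its first step until its run is complete. By Lemma 6, exactly those runs remain in which the members neither overlap nor share a step.

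Every firing sequence extends to a run, as in Lemma 3. A busy member can be completed, because its enabled transitions have enabled copies at every $\land$-node of the group. If no member is busy and the marking is not final, then condition 1 provides a transition that begins another member, and the lock permits it. The remaining conditions carry over.

**Size.** The descendants of a leaf make four kinds of choice.

- *Entry.* Choosing (in,$X$) is the only way to keep $I(t)$ non-empty, and each ancestor offers at most two other edges. An empty $I(t)$ stays empty. This gives at most $2H+1$ possibilities.
- *Exit.* Likewise, there are at most $2H+1$ possibilities.
- *Absorption from the left child.* This choice arises only if $I(t)\cup O(t)$ contains the last wire. A plain copy does not have the last wire of the parent, and neither stretching nor absorption brings the last wire back. These choices are thus determined by the first plain one, which gives at most $H+1$ possibilities.
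- *Absorption from the right child.* The same holds with the first wire.

Hence there are $O(nH^4)$ transitions. A node with $w$ wires adds $O(w^3)$ places, and the numbers $w$ sum to $O(nH)$ over all nodes. Hence there are $O(n^3H)$ places.

Finally, add a source and a sink to the module of the root. A transition labelled $y$ turns the source token into the initial marking of the module, and a transition labelled $z$ turns the final marking into the sink token. If $M$ is optional, a second transition labelled $y$ produces the final marking of the module directly. By conditions 2 and 4, $z$ is enabled only in that final marking, and nothing else is enabled there. Trimming gives the net of Theorem 2. ∎
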